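# A Law of the Iterated Logarithm for Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret guarantees that hold at all iterations at once when a Gaussian process is maximized from noisy evaluations. For continuous centered processes with variance at most one on a compact space, an elimination algorithm satisfies the chaining bound of Contal, Malherbe and Vayatis, up to a universal constant, with its two logarithmic terms replaced by one iterated logarithm. We then find the optimal asymptotic guarantees for smooth nondegenerate priors on a cube, including the squared exponential kernel and the Matérn kernels with $\nu>2$. Let $\eta^2$ be the noise variance and $d^\star$ the dimension of the open face containing the maximizer. Almost surely, every policy has cumulative regret at least $(1-o(1))\eta\sqrt{2d^\star T\log\log T}$ infinitely often, and instantaneous regret at least $(2-o(1))\eta\sqrt{d^\star\log\log t/t}$ infinitely often. One policy attains the first constant almost surely. Another attains the second with any prescribed probability below one.

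## 1 Introduction

A sequential optimizer rarely knows when it will be stopped, so its guarantees should cover the whole run. For an objective $f$ drawn from a Gaussian process (GP), Contal, Malherbe and Vayatis [1] obtained such a guarantee for arbitrary kernels by combining GP-UCB [3] with chaining (see also [2]). With probability at least $1-\delta$, their Chaining-UCB algorithm satisfies, for all $t$,

$$\sup f-f(x_t)\le\sigma_t(c_{t,\delta}-6\log\sigma_t)+9\sum_{i:2^{-i}<\sigma_t}2^{-i}\sqrt{\log N(\mathcal X,d_t,2^{-i})}.\tag{1}$$

Here $\sigma_t$ is the posterior deviation at the query, $N$ is a covering number, and $c_{t,\delta}=6\sqrt{\log(t^2\pi^4/(36\delta))}+15$. For the squared exponential (SE) kernel in dimension $D$, the resulting cumulative regret is $O(\sqrt{T(\log T)^{D+2}})$.

This rate has since been lowered. Scarlett [4] obtained $O(\sqrt{T\log T})$ in dimension one, and a lower bound $\Omega(\sqrt T)$ in expectation. Iwazaki [5] proved $O(\sqrt T\log T)$ with high probability in every dimension, and left open the question of lower bounds for such guarantees. Takeno and Iwazaki [6] treated Thompson sampling. Zheng [7] reached $O(\sqrt T\log\log T)$ in expectation. These results do not determine the best rate along a whole run.

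We make two contributions. First, we sharpen (1) for arbitrary kernels. Second, and mainly, we determine the best rate along a run for smooth priors on a cube, with its exact constant, for both the instantaneous and the cumulative regret. In particular, unless the maximizer is a vertex, the cumulative regret of any policy is almost surely not $O(\sqrt T)$.

Several ingredients are borrowed. Elimination for GPs appears in [9, 10], and iterated logarithms are familiar in sequential testing and best-arm identification [11, 12]. Our local routine is a Kiefer–Wolfowitz scheme [13] with an estimated Hessian, as in [15]; almost sure rates for particular schemes of this kind are classical [14]. The tradeoff between the spread of the queries and the estimation error is used in dynamic pricing [16]. The side observations in our lower bound come from stochastic localization [17].

Section 2 describes the setting and the algorithms, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

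## 2 The algorithms

**Framework.** Let $\mathcal X$ be a compact metric space, possibly finite. Let $f\sim\mathcal{GP}(0,k)$ have continuous paths, with $k(x,x)\le1$. A policy chooses $x_t$ from the earlier observations and independent randomness, and receives $y_t=f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,\eta^2)$ variables, and $k$ and $\eta>0$ are known. The regrets are

$$\Delta(x)=\max_{\mathcal X}f-f(x),\qquad r_t=\Delta(x_t),\qquad R_T=\sum_{t\le T}r_t,\qquad S_T=\min_{t\le T}r_t.$$

Write $\mathbb E_t$ for the expectation given the first $t-1$ observations, $\mu_t(x)$ and $\sigma_t^2(x)$ for the posterior mean and variance, and $d_t(x,x')$ for the posterior deviation of $f(x)-f(x')$. The covering number $N(A,d_t,u)$ is the least number of $d_t$-balls of radius $u$, centered in $\mathcal X$, that cover $A$. Ties are broken measurably.

**An elimination algorithm for arbitrary kernels.** For compact $A\subseteq\mathcal X$, $j\in\mathbb Z$ and $\delta\in(0,1)$, put

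$$w_t(A)=\mathbb E_t\sup_A(f-\mu_t),\qquad s_t(A)=\max_A\sigma_t,\qquad\beta_j=\sqrt{2\log\big(4(|j|+2)^2/\delta\big)}.$$

> **Algorithm 1.** Start with $A=\mathcal X$ and a level $j\in\mathbb Z$ small enough that the test below succeeds at $t=1$. At iteration $t$:
>
> 1. While $w_t(A)+\beta_js_t(A)\le2^{-j}$, replace $A$ by $\{x\in A:\mu_t(x)\ge\max_A\mu_t-2^{1-j}\}$ and increase $j$ by one.
> 2. Set $A_t=A$ and query $x_t\in\operatorname{argmax}_{A_t}\sigma_t$.

If a loop never ends, we keep the intersection of its nested sets as $A$ forever.

**Smooth priors.** Let $\mathcal C=[0,R]^D$. We call the prior *smooth* if $f$ is defined on $\mathcal C$, its paths lie in $C^{2,\alpha}(\mathcal C)$ for some $\alpha\in(0,1]$, and its reproducing kernel Hilbert space $\mathcal H$ is dense in $C^1(\mathcal C)$.

The SE kernel and the Matérn kernels with $\nu>2$ give smooth priors. Their spectral densities have a finite moment of order greater than four, which gives the path regularity by Kolmogorov's criterion. These densities are also positive and continuous. Hence $\mathcal H$ contains the restrictions of all functions with a bounded, compactly supported Fourier transform, and these are dense in $C^1(\mathcal C)$.

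Under a smooth prior the maximizer $x^\star$ is almost surely unique (Lemma 1). When $\mathcal X=\mathcal C$, let $d^\star$ be the number of coordinates of $x^\star$ in $(0,R)$. The prior has full support in $C^1(\mathcal C)$, so $d^\star=D$ with positive probability.

**A local routine for the exact constants.** Let $\mathcal X=\mathcal C$. A *chart* is an affine injection $\psi:\mathbb R^d\to\mathbb R^D$ and a radius $b>0$, such that $\psi$ maps $\{|y|\le2b\}$ into an open $d$-dimensional face of $\mathcal C$. Let $\mathcal Q$ be the set of symmetric matrices within $1/10$ of the identity in operator norm. The chart is *valid* if

$$x^\star=\psi(\theta^\star)\text{ with }|\theta^\star|<b,\qquad-\tfrac12\nabla^2(f\circ\psi)(y)\in\mathcal Q\text{ for all }|y|\le2b.$$

A chart with $d=0$ is a vertex, and the routine queries it forever. For $d\ge1$, the routine has parameters $a>0$ and $\lambda\in\{0,1\}$. Set $\ell_j=\log(j+2)$, $\gamma_j=\ell_j^{-1/2}$ and

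$$n_j=2d\Big\lceil\frac{\gamma_jt_{j-1}}{2d}\Big\rceil,\quad t_j=t_{j-1}+n_j,\quad h_j^2=a\sqrt{\ell_j/t_j},\quad\omega_j=n_jh_j^2,\quad\Omega_j=\sum_{i\le j}\omega_i.$$

Take $t_0$ so large that $(\ell_j+2)h_j\le b$ for all $j\ge1$. Let $\Pi_u$ be the projection onto the centered ball of radius $u$, and $(e_i)$ the standard basis. Queries are written in chart coordinates.

> **Algorithm 2.** Start with $\theta_{-1}=\theta_0=0$ and $Q_1=I$. In batch $j=1,2,\dots$:
>
> 1. Set $c_j=\theta_{j-1}+\lambda\,\Pi_{\ell_jh_j}\big[\frac{t_{j-1}}{n_j}(\theta_{j-1}-\theta_{j-2})\big]$.
> 2. Query each point $c_j\pm h_jQ_j^{-1/2}e_i$ exactly $n_j/(2d)$ times, obtaining averages $\bar y_i^\pm$. Set $z_j=c_j+Q_j^{-1/2}(\bar y^+-\bar y^-)/(4h_j)$.
> 3. Set $\theta_j=\Pi_b\big[\theta_{j-1}+\frac{\omega_j}{\Omega_j}(z_j-\theta_{j-1})\big]$.
> 4. For each $i\le i'$ and $s,s'=\pm1$, query $c_j+\frac{h_j}4(se_i+s'e_{i'})$ exactly $\lceil n_j/\ell_j\rceil$ times, obtaining averages $\bar y_{s,s'}$. Form the symmetric matrix with entries $(H_j)_{ii'}=-2h_j^{-2}\sum_{s,s'}ss'\bar y_{s,s'}$.
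> 5. Let $Q_{j+1}$ be the Frobenius projection of $\frac1j\sum_{i\le j}H_i$ onto $\mathcal Q$.

**Choosing the chart.** Enumerate a countable dense family of charts of each face. Fix an exploration sequence that visits every point of a countable dense subset of $\mathcal C$ infinitely often. For each chart, let $p_n$ be the probability that it is valid given the first $n$ exploration observations alone. Put $\kappa=\eta\sqrt d/2$.

- *Policy I* explores until one of the first $n$ charts has $p_n\ge1-\delta$. It then runs Algorithm 2 on that chart forever, with $a=\kappa$ and $\lambda=0$.
- *Policy R* explores only at the iterations $2^n$. At the others it runs Algorithm 2 with $a=\kappa/\sqrt2$ and $\lambda=1$. It uses the first chart with $p_n>1/2$, or the first chart if there is none, and restarts whenever this chart changes.

## 3 Main results

**Guarantees for arbitrary kernels.** The first result is the counterpart of (1).

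**Theorem 1.** *Run Algorithm 1, and write $\sigma_t=\sigma_t(x_t)$ and $w_t=w_t(A_t)$. With probability at least $1-\delta$, for all $t\ge1$,*

$$r_t\le11\Big[w_t+\sigma_t\Big(\sqrt{2\log(4/\delta)}+2\sqrt{\log\log_2(4/\sigma_t)}\Big)\Big],\tag{2}$$

*where the second term is zero if $\sigma_t=0$. Moreover, for a universal constant $C$,*

$$w_t\le C\sum_{i:2^{-i}<\sigma_t}2^{-i}\sqrt{\log N(A_t,d_t,2^{-i})}.$$

Thus (2) implies (1) up to a universal constant. The term $\sigma_t\sqrt{\log t}$ has disappeared, the factor $\log(1/\sigma_t)$ has become $\sqrt{\log\log(1/\sigma_t)}$, and only the remaining candidates need to be covered. For smooth priors this removes every power of $\log T$.

**Corollary 1.** *Let the prior be smooth and let $\mathcal X$ be any compact subset of $\mathcal C$. There is a constant $C$, depending only on $D$ and $\eta$, such that with probability at least $1-\delta$ Algorithm 1 satisfies*

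$$S_T\le r_T\le C\sqrt{\frac{\log\log T}T}\qquad\text{and}\qquad R_T\le C\sqrt{T\log\log T}$$

*for all $T$ beyond a finite random time. On the same event, $w_t+\sigma_t=O(t^{-1/2})$.*

**The exact constants.** On the cube, the rates for $r_T$ and $R_T$ cannot be improved.

**Theorem 2.** *Let the prior be smooth and $\mathcal X=\mathcal C$. For every policy, almost surely,*

$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{T\log\log T}}\ge\eta\sqrt{2d^\star},\tag{3}$$

$$\limsup_{t\to\infty}\ r_t\sqrt{\frac t{\log\log t}}\ge2\eta\sqrt{d^\star}.\tag{4}$$

**Theorem 3.** *Under the same assumptions, Policy R achieves equality in (3) almost surely. Policy I achieves equality in (4) with probability at least $1-\delta$.*

Given $d^\star$, the constants depend neither on the kernel nor on the curvature of $f$. Combining (4) with the last claim of Corollary 1 also shows that the iterated logarithm cannot be deleted from (2).

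**Where the constant comes from.** The following calculation is only a guide to the proofs. Suppose $\Delta(x)=|x-x^\star|^2$ in dimension $d$. Let $\bar x$ be the barycenter of the queries and $V=\sum_t|x_t-\bar x|^2$. Then $R_T=V+T|\bar x-x^\star|^2$.

In some direction, the posterior variance of $x^\star$ is at least $d\eta^2/(4V)$. Infinitely often, the squared error is $2\log\log T$ times this variance. Minimizing $V+d\eta^2T\log\log T/(2V)$ gives (3). To match it, the barycenter of all queries must follow the current estimate. This is why Algorithm 2 overshoots when $\lambda=1$.

## 4 Practical considerations

**Scope.** Theorem 1 holds at every iteration. The other results are asymptotic, and we do not bound the time at which they take effect. Policies I and R are designed to establish the constants, and we make no claim about their performance on short runs. Theorem 2 concerns infinitely many random times, so it does not exclude a regret of order $\sqrt T$ in expectation or at one fixed horizon. We do not claim that the bound on $S_T$ is optimal.

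**Conclusion.** For smooth priors on a cube, the optimal regret along a run obeys a law of the iterated logarithm, with a constant determined by the noise level and the dimension of the optimal face. Our arguments use second derivatives, and they leave open the corresponding law for Matérn kernels with $\nu\le2$.

## A Proof of Theorem 1

A continuous centered GP $g$ with deviations at most $s$ satisfies $\Pr[\sup g>\mathbb E\sup g+su]\le e^{-u^2/2}$ [19, Chapter 2]. Each level $j$ is passed at most once, at a stopping time $t$ and with a set $A$ determined by the past. Apply the inequality conditionally to $\pm(f-\mu_t)$. The probability that level $j$ is passed while $\sup_A|f-\mu_t|>2^{-j}$ is at most $\delta/(2(|j|+2)^2)$. These bounds sum to less than $\delta$. Let $\mathcal E$ be the event that no such failure occurs.

On $\mathcal E$, no maximizer is discarded, and every point that survives level $j$ has $\Delta\le4\cdot2^{-j}$. If a loop never ends, all further regrets vanish. Otherwise, a query made at level $j$ satisfies

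$$r_t\le8\cdot2^{-j},\qquad2^{-j}<w_t+\sigma_t\Big(\sqrt{2\log(4/\delta)}+2\sqrt{\log(|j|+2)}\Big),\tag{5}$$

because level $j-1$ has been passed and the current test has failed.

Let $B$ be the bracket in (2). There are three cases.

- If $2^{-j}\le\sigma_t$, then $2^{-j}\le B$ directly.
- If $\sigma_t<2^{-j}\le1$, then $|j|+2\le\log_2(4/\sigma_t)$, so (5) gives $2^{-j}\le B$.
- If $j<0$, then $2\sqrt{\log(|j|+2)}\le2\sqrt{\log2}+2^{-j}/4$. As $\sigma_t\le1$, (5) gives $2^{-j}\le B+2^{-j}/4$.

Hence $r_t\le32B/3$, which proves (2).

Finally, $A_t$ has $d_t$-diameter at most $2\sigma_t$. Dudley's inequality [19] gives $w_t\le C\int_0^{2\sigma_t}\sqrt{\log N(A_t,d_t,u)}\,du$. By monotonicity, this integral is at most twice the stated sum. ∎

## B Proof of Corollary 1

### B.1 The shape of the maximum

When $\mathcal X=\mathcal C$, let $P:\mathbb R^D\to\mathbb R^{d^\star}$ select the coordinates in which $x^\star$ is interior, and let $P^\perp$ select the others.

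**Lemma 1.** *For a smooth prior and compact $\mathcal X\subseteq\mathcal C$, almost surely $x^\star$ is unique and $\Delta(x)\ge c|x-x^\star|^2$ on $\mathcal X$ for some random $c>0$. If $\mathcal X=\mathcal C$, then also $\Delta(x)\ge c|P^\perp(x-x^\star)|$, the matrix $Q=-\frac12P\nabla^2f(x^\star)P^\top$ is positive definite, and*

$$\Delta(x)\ge(1-o(1))\,|Q^{1/2}P(x-x^\star)|^2\quad\text{as }x\to x^\star.$$

*Proof.* Since $\mathcal H$ is dense, every nonzero continuous linear functional on $C^1(\mathcal C)$ has positive variance under the prior. A continuous GP on a compact metric space whose increments between distinct points have positive variance has an almost surely unique maximizer [18, Lemma 2.6].

Fix $z\in\mathcal C$. The vector $\xi=\nabla f(z)$ has a density. Gaussian regression gives $f=g+\xi\cdot\chi$, where $g$ is independent of $\xi$ and $\chi$ is a deterministic $C^2$ map with Jacobian $\chi'(z)=I$. Choose a convex, relatively open neighborhood $U$ of $z$ on which $\|\chi'-I\|\le1/2$. Finitely many such neighborhoods cover $\mathcal C$.

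We use Aleksandrov's theorem, as in [8]: a finite convex function has a second-order expansion almost everywhere. Given $g$, the function $G(\xi)=\max_{\mathcal X}(g+\xi\cdot\chi)$ is convex and Lipschitz, with subgradient $\chi(x^\star)$. So almost surely there is $K<\infty$ such that, for all $v\in\mathbb R^D$ and $x\in\mathcal X$,

$$f(x)+v\cdot\chi(x)\le G(\xi+v)\le f(x^\star)+v\cdot\chi(x^\star)+K|v|^2.$$

Optimizing over $v$ gives $\Delta(x)\ge|\chi(x)-\chi(x^\star)|^2/(4K)$. For a neighborhood $U$ containing $x^\star$, this is quadratic growth on $U\cap\mathcal X$. Uniqueness and compactness extend it to $\mathcal X$.

Now let $\mathcal X=\mathcal C$. Take an open face $F$, and let $J$ consist of its free coordinates and one more. Suppose $\nabla_Jf(x)=0$ for some $x\in F\cap U$. The $J\times J$ block of $\chi'(x)$ is invertible. Given $g$ and $\xi_{J^c}$, the vector $\xi_J$ therefore lies in a $C^1$ image of $F\cap U$. This image is Lebesgue null, since $\dim F=|J|-1$.

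Thus almost surely all normal derivatives at $x^\star$ are nonzero, and optimality fixes their signs. Quadratic growth within the face gives $Q\succ0$. Taylor's formula then yields, near $x^\star$,

$$\Delta(x)\ge c|P^\perp(x-x^\star)|+(1-o(1))|Q^{1/2}P(x-x^\star)|^2.$$

Compactness finishes the proof. ∎

### B.2 The duration of a level

Work on $\mathcal E$. Every loop ends, because $\min_{\mathcal X}\sigma_t>0$ at each fixed $t$.

Every level is also eventually passed. Otherwise the queries would maximize the variance over a fixed compact set $A$ forever. The variance at an accumulation point of the queries tends to zero. Since $d_t(x,x')\le d_1(x,x')\le C|x-x'|$, this forces $s_t(A)\to0$, and then $w_t(A)\to0$ by Dudley's inequality. The test would therefore succeed.

At level $j$, Lemma 1 shows that $A$ has Euclidean diameter $O(2^{-j/2})$. On any fixed set of this diameter, subtract from $f$ its quadratic Taylor polynomial at a point of the set. By Fernique's theorem, the supremum norm of the remainder has $L^2$ norm at most

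$$\zeta_j=O(2^{-j(1+\alpha/2)}).$$

The same bound holds for every centered posterior by Jensen's inequality, since for a fixed design the prior is the sum of the centered posterior and an independent centered process. Quadratic polynomials form a space of dimension $p=\binom{D+2}2$. Consequently,

$$w_t(A)\le\sqrt p\,(s_t(A)+\zeta_j)+\zeta_j.\tag{6}$$

For the same reason, in any posterior covariance matrix of $n$ points of $A$, the eigenvalues after the $p$ largest sum to at most $n\zeta_j^2$.

Let $v_n$ be the largest variance on $A$ after $n$ queries at level $j$. Suppose the level lasts at least $2n$ queries, and let $K$ be the covariance matrix, after the first $n$, of the next $n$ points. The chain rule for determinants gives

$$\frac{nv_{2n}}{1+\eta^2}\le\sum_{i=n}^{2n-1}\log\Big(1+\frac{v_i}{\eta^2}\Big)=\log\det\Big(I+\frac K{\eta^2}\Big)\le p\log\Big(1+\frac{nv_n}{\eta^2}\Big)+\frac{n\zeta_j^2}{\eta^2}.$$

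By induction, $nv_n\le C(D,\eta)$ for all powers of two $n\le\zeta_j^{-2}$ reached at this level. We have $\beta_j^2\sim4\log j$ and $4^j\log j=o(\zeta_j^{-2})$. By (6), a large level $j$ thus lasts at most $C'(D,\eta)4^j\log j$ queries.

Summing over levels, a query at a large level $j$ has

$$t\le C''(D,\eta)\,4^j\log j.\tag{7}$$

If $4^j\ge t$, then (5) gives $r_t\le8/\sqrt t$. Otherwise $\log j\le\log\log t$, and (5) and (7) give the bound on $r_t$. Summation gives the bound on $R_T$.

Since level $j-1$ was passed, $\sigma_t\le2^{1-j}/\beta_{j-1}$. With (6) and (7), this yields $w_t+\sigma_t=O(t^{-1/2})$. ∎

## C Proof of Theorem 2

Write $d=d^\star$ and $\rho_t=(\log\log t/t)^{1/4}$. There is nothing to prove on $\{d=0\}$.

### C.1 Large posterior errors occur infinitely often

Let $T_j=(2j)!$ and $T'_j=(2j+1)!$, and call the integer interval $W_j=[T_j,T'_j]$ the $j$th *window*. Uniformly on $W_j$ we have $\log\log t\sim\log j$. Also $\sum_{t\in W_j}1/t\sim\log j$.

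Let $f_1,f_2,\dots$ be copies of $f$, independent of each other and of everything else, and set $F_j=f+T_j^{-1/4}f_j$. These functions serve only the analysis; the policy does not see them. By Fernique's theorem and Borel–Cantelli, $\|f_j\|_{C^1}=O(\sqrt{\log j})$ almost surely.

Let $\mathcal G_t$ be generated by the randomness of the policy, $y_1,\dots,y_{t-1}$, and the $F_j$ with $T_j\le t$. Given these $F_j$ alone, $f$ is Gaussian with kernel $k/\Lambda_t$, where

$$\Lambda_t=1+\sum_{j:T_j\le t}\sqrt{T_j}=O(\sqrt t).$$

Hence $f$ is Gaussian given $\mathcal G_t$. The Cauchy–Schwarz inequality in the reproducing kernel space of this posterior gives

$$(L\phi)^2\le\operatorname{Var}(Lf\mid\mathcal G_t)\Big(\Lambda_t\|\phi\|_{\mathcal H}^2+\eta^{-2}\sum_{s<t}\phi(x_s)^2\Big)\tag{8}$$

for all $\phi\in\mathcal H$ and all continuous linear functionals $L$ on $C^1(\mathcal C)$. This is a deterministic statement about the design, so $\phi$ may be chosen after the outcome is fixed.

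**Lemma 2.** *Fix $0<q<2$. Let $\tau_j\in W_j$ be stopping times for $(\mathcal G_t)$. Let the events $E_j$, points $z_j$ and vectors $u_j$ be $\mathcal G_{\tau_j}$-measurable, with $(u_j)$ almost surely bounded. Let $a_j$ and $v_j$ be the mean and variance of $u_j\cdot\nabla f(z_j)$ given $\mathcal G_{\tau_j}$. Almost surely on $\{\sum_j\mathbf 1_{E_j}/j=\infty\}$, there are infinitely many $j$ for which $E_j$ holds and*

$$u_j\cdot\nabla f(z_j)\ge a_j+\sqrt{qv_j\log j}-\tau_j^{-1/4}.$$

*Proof.* Given $\mathcal G_{\tau_j}$, the variable $Y_j=u_j\cdot\nabla F_{j+1}(z_j)$ is Gaussian with mean $a_j$ and variance at least $v_j$. The event $E_j\cap\{Y_j\ge a_j+\sqrt{qv_j\log j}\}$ belongs to $\mathcal G_{\tau_{j+1}}$. Since $q<2$, its conditional probability is at least $\mathbf 1_{E_j}/j$ for large $j$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often when these probabilities have infinite sum. Finally,

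$$|Y_j-u_j\cdot\nabla f(z_j)|=O\big(T_{j+1}^{-1/4}\sqrt{\log j}\big)=o(\tau_j^{-1/4}),$$

because $T_{j+1}\ge(2j+2)\tau_j$. ∎

### C.2 Normalization and test functions

Since $F_j\to f$, the function $f$ is $\mathcal G_\infty$-measurable. Given $\mathcal G_{T_j}$, take the most probable face for $x^\star$, and conditional medians of the entries of $-\frac12Q^{-1/2}$ given that face. By martingale convergence, this produces $\mathcal G_{T_j}$-measurable matrices $M_j$ such that, almost surely on $\{d\ge1\}$,

$$M_j=B_jP\text{ for all large }j,\qquad B_j\to-\tfrac12Q^{-1/2}.$$

When the selected face is a vertex, let $M_j$ be a zero row.

Consider points $x$ with $x-x^\star=O(\rho)$ and $P^\perp(x-x^\star)=O(\rho^2)$, where $\rho\to0$ and $j\to\infty$. Taylor's formula gives

$$M_j\nabla f(x)=Q^{1/2}P(x-x^\star)+o(\rho).\tag{9}$$

Fix an outcome as in Lemma 1, and $\varepsilon>0$. There are $\phi_0\in\mathcal H$ and $\phi=(\phi_1,\dots,\phi_d)\in\mathcal H^d$ with

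$$\phi_0(x^\star)=1,\qquad\phi(x^\star)=0,\qquad\phi'(x^\star)=Q^{1/2}P,\qquad|\phi|^2\le(1+\varepsilon)\Delta\ \text{ on }\mathcal C.\tag{10}$$

To construct $\phi$, multiply $Q^{1/2}P(x-x^\star)$ by a smooth cutoff with values in $[0,1]$, equal to one near $x^\star$. If its support is small, Lemma 1 gives the last inequality with $\varepsilon/2$. Approximate this map in $C^1$ by an element of $\mathcal H^d$ with the same value and Jacobian at $x^\star$. This is possible because approximation from a dense subspace can preserve finitely many continuous linear constraints. The error is an arbitrarily small multiple of $|x-x^\star|$, hence of $\sqrt{\Delta(x)}$.

All these functions are $C^2$, because $f$ is a Gaussian element of $C^2(\mathcal C)$.

### C.3 The cumulative regret

Let $T=T_j$, $\rho=\rho_T$ and $z_j=\frac1T\sum_{s\le T}x_s$. Let $\nu_j$ be the largest eigenvalue of the covariance of $M_j\nabla f(z_j)$ given $\mathcal G_T$. Take a corresponding unit eigenvector $e$, signed so that $e\cdot M_j\nabla f(z_j)$ has nonnegative conditional mean. Apply Lemma 2 with $\tau_j=T_j$, $u_j=M_j^\top e$ and $E_j$ the sure event. Almost surely, for each rational $q\in(0,2)$,

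$$q\nu_j\log j\le\big(|M_j\nabla f(z_j)|+T^{-1/4}\big)^2\quad\text{for infinitely many }j.\tag{11}$$

Fix such an outcome, and suppose that the limit superior $c$ in (3) is finite. Then $R_T=O(T\rho^2)$. By Lemma 1, $z_j-x^\star=O(\rho)$ and $P^\perp(z_j-x^\star)=O(\rho^2)$. Put $v=Q^{1/2}P(z_j-x^\star)$. By (9), (10) and quadratic growth,

$$M_j\nabla f(z_j)=v+o(\rho),\qquad\bar\phi:=\frac1T\sum_{s\le T}\phi(x_s)=v+O(\rho^2).$$

Use the test functions $\tilde\phi=\phi-\bar\phi\,\phi_0$, whose norms in $\mathcal H$ stay bounded. We have

$$\sum_{s\le T}|\phi(x_s)-\bar\phi|^2\le(1+\varepsilon)R_T-T|\bar\phi|^2,\qquad|\bar\phi|^2\sum_{s\le T}(1-\phi_0(x_s))^2=O(\rho^2R_T).$$

Therefore $\sum_{s\le T}|\tilde\phi(x_s)|^2\le(1+\varepsilon)R_T-T|v|^2+o(T\rho^2)$.

Apply (8) to $\tilde\phi_i$ and the functional $L_i=e_i\cdot M_j\nabla(\cdot)(z_j)$, and sum over $i\le d$. Since $L_i\tilde\phi_i\to-1/2$ and $\Lambda_T=o(T\rho^2)$,

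$$\frac{d\eta^2}4-o(1)\le\nu_j\big[(1+\varepsilon)R_T-T|v|^2+o(T\rho^2)\big].$$

Multiply by $qT\log j$ and use (11). For infinitely many $j$,

$$\begin{aligned}\Big(\frac{qd\eta^2}4-o(1)\Big)T\log j&\le\big[T|v|^2+o(T\rho^2)\big]\big[(1+\varepsilon)R_T-T|v|^2+o(T\rho^2)\big]\\&\le\tfrac14\big[(1+\varepsilon)R_T+o(T\rho^2)\big]^2.\end{aligned}$$

Hence $(1+\varepsilon)^2c^2\ge qd\eta^2$. Letting $\varepsilon\downarrow0$ and $q\uparrow2$ proves (3).

### C.4 The instantaneous regret

For $t\in W_j$, let $g_t=M_j\nabla f(x_t)$, with mean $m_t$ and covariance $\Sigma_t$ given $\mathcal G_t$. Write $g_t=m_t+\Sigma_t^{1/2}Z_t$, where $\mathbb E|Z_t|^2\le D$. Fix rationals $u>0$ and $q\in(0,2)$.

Call window $j$ *wide* if, for some $t\in W_j$ and some unit vector $e$,

$$e\cdot m_t+\sqrt{q\log j\;e^\top\Sigma_te}>u\rho_t.$$

Apply Lemma 2 with $E_j$ the event that the window is wide, and $\tau_j$ the first such $t$, or $T'_j$ if there is none. Almost surely on the event

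$$\limsup|g_t|/\rho_t<u,\tag{12}$$

the sum of $1/j$ over wide windows is finite. Their indices then have density zero.

Call window $j$ *noisy* if $\sum_{t\in W_j}|Z_t|^2/t>(\log j)^{3/2}$. By Markov's inequality, this has probability $O((\log j)^{-1/2})$. By Fatou's lemma, noisy windows almost surely have lower density zero. So on (12), infinitely many windows are neither wide nor noisy. The rest of the proof takes place along these windows.

For $t$ in such a window, the ellipsoid $\{m_t+\sqrt{q\log j}\,\Sigma_t^{1/2}y:|y|\le1\}$ lies in the centered ball of radius $u\rho_t$. This bounds $\|\Sigma_t\|$. Together with $|m+y|^2\ge4m\cdot y$, it also gives $4\sqrt{q\log j\;m_t^\top\Sigma_tm_t}\le u^2\rho_t^2$. Thus

$$\|\Sigma_t\|=O\Big(\frac1{\sqrt{t\log j}}\Big),\qquad m_t^\top\Sigma_tm_t\le\frac{u^4+o(1)}{16qt}.\tag{13}$$

Since the window is not noisy, $\sum_{t\in W_j}\|\Sigma_t\|^2|Z_t|^2=O(\sqrt{\log j})$. Minkowski's inequality now gives

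$$\sum_{t\in W_j}g_t^\top\Sigma_tg_t\le\Big(\frac{u^4}{16q}+o(1)\Big)\log j.\tag{14}$$

Fix an outcome for which the above holds for all rational $u$ and $q$, and suppose that the limit superior $c$ in (4) is finite. By Lemma 1, (9) and (10), we have $g_t=\phi(x_t)+o(\rho_t)$. Hence (12) holds whenever $u^2>(1+\varepsilon)c$. Choose such a $u$.

Let $\Gamma\succ0$ be the Gram matrix of $\phi_1,\dots,\phi_d$ in $\mathcal H$, and put

$$V_t=\eta^2\Lambda_t\Gamma+\sum_{s<t}\phi(x_s)\phi(x_s)^\top,\qquad N_t=M_j\phi'(x_t)^\top.$$

Then $N_t\to-I/2$. Applying (8) to all linear combinations of the $\phi_i$ gives

$$\Sigma_t\succeq\eta^2N_tV_t^{-1}N_t^\top.\tag{15}$$

By (13) and (15), $\|V_t^{-1}\|=O(1/\sqrt{t\log j})$. By (10), $\|V_t\|=O(\sqrt t+R_t)=O(\sqrt{t\log j})$. All eigenvalues of $V_t$ are therefore of order $\sqrt{t\log j}$ throughout the window, and

$$\log\det V_{T'_j}-\log\det V_{T_j}=\big(\tfrac d2+o(1)\big)\log j.$$

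On the other hand, $\phi(x_t)=-2N_t^\top g_t+o(\rho_t)$. So (15) gives

$$\sqrt{\phi(x_t)^\top V_t^{-1}\phi(x_t)}\le\frac2\eta\sqrt{g_t^\top\Sigma_tg_t}+o(t^{-1/2}).$$

Since $\Lambda_t$ is constant on the window, the same difference of log-determinants equals

$$\sum_{T_j\le t<T'_j}\log\big(1+\phi(x_t)^\top V_t^{-1}\phi(x_t)\big)\le\Big(\frac{u^4}{4q\eta^2}+o(1)\Big)\log j,$$

by (14). Thus $u^4\ge2qd\eta^2$. Letting $u^2\downarrow(1+\varepsilon)c$, $\varepsilon\downarrow0$ and $q\uparrow2$ proves (4). ∎

## D Proof of Theorem 3

By Theorem 2, only the upper bounds are needed.

### D.1 Reduction to a valid chart

By Lemma 1 and continuity of the Hessian, the countable family almost surely contains a valid chart. The exploration observations determine $f$. By Lévy's zero–one law, for every chart, $p_n$ converges almost surely to the indicator of its validity.

Policy I therefore stops exploring almost surely, and the chart it selects is valid with probability at least $1-\delta$. Policy R almost surely settles on the first valid chart. In both cases, condition on $f$ and the exploration noises. The final chart and its starting time are then fixed, and the noises received by Algorithm 2 remain independent $\mathcal N(0,\eta^2)$ variables.

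It thus suffices to analyze Algorithm 2 for a fixed $f$ on a valid chart, where $d=d^\star$. The case $d=0$ is immediate. For $d\ge1$, write $\tilde f=f\circ\psi$, and now let $Q=-\frac12\nabla^2\tilde f(\theta^\star)$.

We have $n_j\sim\gamma_jt_j$, $t_{j-1}\sim t_j$ and $\log t_j\sim j\gamma_j$. In particular $\log\log t_j\sim\ell_j$, and $h_j$ decays faster than every power of $j$. For $p>0$ and real $p',p''$, the Stolz–Cesàro theorem gives

$$\sum_{i\le j}\gamma_i\,t_i^p\,i^{p'}\ell_i^{p''}\sim p^{-1}t_j^p\,j^{p'}\ell_j^{p''}.\tag{16}$$

Hence $\Omega_j\sim2a\sqrt{t_j\ell_j}$ and $\omega_j/\Omega_j\sim\gamma_j/2$. Exploration and step 4 take $o(t_j)$ iterations up to batch $j$. Every iteration of that batch therefore has index $t\sim t_j$.

### D.2 Linearization

Taylor's formula in step 2 gives

$$z_j-\theta^\star=(I-Q_j^{-1}\bar Q_j)(c_j-\theta^\star)+Q_j^{-1/2}\xi_j+O(h_j^{1+\alpha}).\tag{17}$$

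Here $\bar Q_j\in\mathcal Q$ is the average of $-\frac12\nabla^2\tilde f$ over the segment $[\theta^\star,c_j]$. The noise vectors $\xi_j$ are independent, with law $\mathcal N(0,\kappa^2\omega_j^{-1}I)$. By Borel–Cantelli, almost surely $|\xi_j|=O(\sqrt{\ell_j/\omega_j})=O(\ell_j^{1/4}h_j)$.

We first obtain a crude rate. Since $\|I-Q_j^{-1}\bar Q_j\|\le2/9$ and $|c_j-\theta_{j-1}|\le\ell_jh_j$,

$$|\theta_j-\theta^\star|\le\Big(1-\frac{7\omega_j}{9\Omega_j}\Big)|\theta_{j-1}-\theta^\star|+O(\gamma_j\ell_jh_j).$$

Also $\ell_{j-1}h_{j-1}/(\ell_jh_j)=1+(\frac14+o(1))\gamma_j$, and $\frac7{18}-\frac14>\frac18$. So for large $j$, the ratio $v_j=|\theta_j-\theta^\star|/(\ell_jh_j)$ satisfies

$$v_j\le(1-\gamma_j/8)v_{j-1}+O(\gamma_j),$$

and is bounded. Thus $\theta_j$, $c_j$ and $z_j$ are within $O(\ell_jh_j)$ of $\theta^\star$, and the projection in step 3 is eventually inactive.

It follows that $H_j-Q$ is the sum of a summable bias $O((\ell_jh_j)^\alpha)$ and a centered Gaussian matrix. These Gaussian matrices are independent, and their entries have variance $O(\ell_j/(n_jh_j^4))=O(\sqrt{\ell_j})$. By Borel–Cantelli, $Q_j-Q=O(j^{-1/3})$ almost surely. Substituting in (17) gives

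$$Q^{1/2}(z_j-\theta^\star)=\xi_j+O(j^{-1/4}h_j).$$

For large $j$, step 3 reads $\Omega_j\theta_j=\Omega_{j-1}\theta_{j-1}+\omega_jz_j$. Summing and using (16),

$$Q^{1/2}(\theta_j-\theta^\star)=U_j+O(j^{-1/4}h_j),\qquad U_j=\frac1{\Omega_j}\sum_{i\le j}\omega_i\xi_i.\tag{18}$$

The covariance of $U_i$ and $U_j$ is $\kappa^2I/\Omega_{\max(i,j)}$. So $(U_j)$ is distributed as a standard Brownian motion in $\mathbb R^d$ read at the decreasing times $\kappa^2/\Omega_j$. By Borel–Cantelli, almost surely

$$|U_j|^2\le(2+o(1))\frac{\kappa^2\ell_j}{\Omega_j}=\Big(\frac{\kappa^2}a+o(1)\Big)\sqrt{\ell_j/t_j}.\tag{19}$$

### D.3 The two regrets

As $y\to\theta^\star$, a query at $y$ has regret $(1+o(1))|Q^{1/2}(y-\theta^\star)|^2$.

*Policy I.* Here $c_j=\theta_{j-1}$ and $a=\kappa$. By (18) and (19), $|Q^{1/2}(c_j-\theta^\star)|\le(1+o(1))h_j$. Every query $y$ of the batch also satisfies $|Q^{1/2}(y-c_j)|\le(1+o(1))h_j$. Hence

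$$r_t\le(4+o(1))h_j^2=\big(2\eta\sqrt d+o(1)\big)\sqrt{\log\log t/t}.$$

*Policy R.* The vector projected in step 1 has norm $O(|z_{j-1}-\theta_{j-2}|)=O(\ell_j^{1/4}h_j)$. That projection is therefore eventually inactive, and (18) gives

$$Q^{1/2}(c_j-\theta^\star)=C_j+o(h_j),\qquad C_j=\frac{t_jU_{j-1}-t_{j-1}U_{j-2}}{n_j}.$$

The cross terms cancel between the symmetric queries of step 2, and step 4 adds a fraction $O(1/\ell_j)$ of their regret. The regret of batch $j$ is thus $(1+o(1))(\omega_j+n_j|C_j|^2)$.

Expanding the squares gives the identity

$$n_i|C_i|^2=t_i|U_{i-1}|^2-t_{i-1}|U_{i-2}|^2+\frac{t_it_{i-1}}{n_i}|U_{i-1}-U_{i-2}|^2.$$

Therefore

$$\sum_{i=3}^jn_i|C_i|^2\le X_j:=t_j|U_{j-1}|^2+\sum_{i=3}^j\frac{t_it_{i-1}}{n_i}|U_{i-1}-U_{i-2}|^2.$$

By independence of Brownian increments, $X_j$ is a weighted sum of independent $\chi^2_d$ variables. Put $\pi_j=\frac{\kappa^2}{2a}\sqrt{t_j/\ell_j}$. The first weight is $\kappa^2t_j/\Omega_{j-1}\sim\pi_j$. The weight of the $i$th summand is

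$$\frac{t_it_{i-1}}{n_i}\cdot\frac{\kappa^2\omega_{i-1}}{\Omega_{i-1}\Omega_{i-2}}\sim\frac{\pi_i}2.$$

So the largest weight is $(1+o(1))\pi_j$, and by (16) the weights sum to $O(\pi_j\sqrt{\ell_j})$. For fixed $\varepsilon>0$ and large $j$, the moment generating function of $\chi_d^2$ gives

$$\mathbb E\exp\Big(\frac{X_j}{2(1+\varepsilon)\pi_j}\Big)\le\exp\big(O(\sqrt{\ell_j})\big)=j^{o(1)}.$$

Hence $\Pr[X_j>2(1+\varepsilon)^2\pi_j\ell_j]\le j^{-1-\varepsilon+o(1)}$, which is summable. Almost surely, $X_j\le(\kappa^2/a+o(1))\sqrt{t_j\ell_j}$.

The exploration queries cost $O(\log T)$, and the iterations before the last restart cost $O(1)$. For $T$ in batch $j$ we conclude that

$$R_T\le(1+o(1))(\Omega_j+X_j)\le\Big(2a+\frac{\kappa^2}a+o(1)\Big)\sqrt{T\log\log T}.$$

With $a=\kappa/\sqrt2$, the constant is $2\sqrt2\,\kappa=\eta\sqrt{2d}$. ∎
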